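# A short proof of strong convergence for a system of variational inclusions and countably many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kangtunyakarn's strong convergence theorem for a viscosity scheme in Hilbert space. The scheme approximates a common solution, assumed to exist, of countably many fixed point problems for nonexpansive mappings and finitely many variational inclusions with maximal monotone and inverse-strongly monotone operators. We show that, from some index on, each step either contracts the distance to the solution or ends within a prescribed distance of it. The proof needs no preliminary boundedness or asymptotic regularity step, no limit of the K-mappings, and none of the sequence lemmas of Suzuki, Xu or Maingé. It works under the original hypotheses, and it also shows that the weights of the K-mappings need not be summable and that the mixing parameters need only stay away from 0 and 1.

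**Keywords:** nonexpansive mapping, strongly positive operator, variational inclusion problem, K-mapping, S-mapping, fixed point

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. We call $T$ *nonexpansive* when it is 1-Lipschitz, and a *$\theta$-contraction* when it is $\theta$-Lipschitz with $\theta\in(0,1)$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ when $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$. A mapping $B:H\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, when
$$\langle x-y,Bx-By\rangle\ge\delta\|Bx-By\|^2,\qquad x,y\in H.$$
Given such a $B$ and a maximal monotone operator $M:H\to2^H$, the *variational inclusion problem* asks for a point $u$ with
$$0\in Bu+Mu. \tag{1.1}$$
We write $VI(H,B,M)$ for its solution set. For $\eta>0$, the resolvent $J_{M,\eta}=(I+\eta M)^{-1}$ is single-valued and defined on all of $H$ by Minty's theorem [1].

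In 2006, Marino and Xu [2] studied the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n \tag{1.2}$$
for a nonexpansive mapping $T$, a contraction $f$ and a strongly positive operator $A$. It extends the iterations of Halpern [3] and Moudafi [4].

In 2009, Kangtunyakarn and Suantai [5] combined mappings $R_1,\dots,R_m$ by the recursion
$$U_0=I,\qquad U_j=a_jR_jU_{j-1}+b_jU_{j-1}+c_jI\quad(1\le j\le m), \tag{1.3}$$
where $a_j,b_j,c_j\ge0$ and $a_j+b_j+c_j=1$. The mapping $U_m$ is the *S-mapping* generated by these data. The *K-mappings* generated by $T_1,T_2,\dots$ and $\lambda_1,\lambda_2,\dots$ are the special case with weights $(\lambda_j,1-\lambda_j,0)$:
$$K_0=I,\qquad K_n=\bigl(\lambda_nT_n+(1-\lambda_n)I\bigr)K_{n-1}. \tag{1.4}$$

In 2011, Kangtunyakarn [6, Theorem 3.1] proved the strong convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_nA\bigr)\bigl(\gamma_nK_nx_n+(1-\gamma_n)Sx_n\bigr), \tag{1.5}$$
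where $S$ is an S-mapping generated by the mappings $J_{M_i,\eta}(I-\eta B_i)$. That proof constructs $K=\lim K_n$ from the assumption $\sum\lambda_i<\infty$. It then identifies the fixed point sets of $K$, of $S$ and, by a lemma of Bruck [7], of their convex combinations. Asymptotic regularity comes from Suzuki's lemma [8], and convergence from Xu's lemma [9].

The shortest alternative we know follows the theory of strongly nonexpansive sequences [10–12]. Those arguments first prove boundedness. They then treat the indices at which the distance to the solution fails to decrease, by the method of Maingé [13], and treat the remaining case by Xu's lemma. In [12, Lemma 3.3], for instance, the asymptotic argument is run once for each purpose. The two cases can be moved into a separate lemma on real sequences, as in [14] or [15, Lemma 3.1]. To reach (1.5), one must also accommodate $A$ and verify the abstract hypotheses for $K_n$ and $S$.

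In this article, we prove the theorem of [6] by showing that, for a suitable $\mu>0$ and every $\varepsilon>0$, the solution $z$ satisfies
$$\|x_{n+1}-z\|^2\le\max\bigl\{\varepsilon,\ (1-\mu\alpha_n)\|x_n-z\|^2\bigr\}\quad\text{for all large }n. \tag{1.6}$$
Since $\sum\alpha_n=\infty$, convergence is immediate from (1.6). The idea of examining only the unfavourable steps is Maingé's, and the cancellation leading to (3.5) below is the one used in [12, Lemma 2.10]. Our modification is to count a step as unfavourable when it fails to *contract by the factor $1-\mu\alpha_n$*, rather than when it fails to decrease the distance. The favourable steps then need no further argument, and the iterates at the unfavourable steps are automatically bounded.

The mappings $K_n$ and $S$ are both handled by one inequality, in Lemma 2.2. This lemma is an asymptotic form of the strict convexity arguments of [5, 6], in the spirit of Bruck and Reich [16]. Related residual estimates for W-mappings appear in [17].

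## 2 Preliminaries

We write $u_n\sim v_n$ when $\|u_n-v_n\|\to0$. This relation is transitive and is preserved by nonexpansive mappings. For bounded sequences it implies $\|u_n-z\|^2-\|v_n-z\|^2\to0$ for every $z$.

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $y\in C$ equals $P_Cx$ exactly when $\langle x-y,q-y\rangle\le0$ for all $q\in C$.

If $w=\sum_it_iu_i$ is a finite convex combination and $z\in H$, expanding $u_i-z=(u_i-w)+(w-z)$ gives
$$\|w-z\|^2+\sum_it_i\|u_i-w\|^2=\sum_it_i\|u_i-z\|^2. \tag{2.1}$$

The first lemma collects standard facts, with proofs for completeness. Part (a) contains Browder's demiclosedness principle [18]; for (c), compare [2].

**Lemma 2.1.**

(a) *If $R:H\to H$ is nonexpansive, then $F(R)$ is closed and convex. If moreover $v_n\rightharpoonup q$ and $Rv_n\sim v_n$, then $Rq=q$.*

(b) *If $M$ is maximal monotone, $B$ is $\delta$-inverse-strongly monotone and $0<\eta\le2\delta$, then $G=J_{M,\eta}(I-\eta B)$ is nonexpansive and $F(G)=VI(H,B,M)$.*

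(c) *If $A$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, and $0\le t\|A\|\le s$, then $\|sI-tA\|\le s-t\bar\gamma$.*

*Proof.* (a) Closedness follows from continuity. If $w$ is a convex combination of fixed points $u_i$, then $\|u_i-Rw\|\le\|u_i-w\|$, so (2.1) with $z=Rw$ gives $Rw=w$. For the last assertion, write
$$\|q-Rq\|^2=\|v_n-Rq\|^2-\|v_n-q\|^2-2\langle v_n-q,q-Rq\rangle .$$
Since $\{v_n\}$ is bounded and $\|v_n-Rq\|\le\|v_n-Rv_n\|+\|v_n-q\|$, the right side has upper limit at most $0$.

(b) For $u=J_{M,\eta}x$ and $v=J_{M,\eta}y$, monotonicity gives $\|u-v\|^2\le\langle x-y,u-v\rangle$, so the resolvent is nonexpansive. So is $I-\eta B$, because
$$\|(I-\eta B)x-(I-\eta B)y\|^2\le\|x-y\|^2-\eta(2\delta-\eta)\|Bx-By\|^2.$$
Finally, $Gu=u$ means $u-\eta Bu\in u+\eta Mu$, which is (1.1).

(c) The operator $sI-tA$ is self-adjoint, and its quadratic form on the unit sphere takes values in $[0,s-t\bar\gamma]$. ∎

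**Lemma 2.2.** *Let $R_1,\dots,R_m:H\to H$ be nonexpansive mappings with a common fixed point $z$. Define $U_j$ by (1.3), with $a_j>0$ for all $j$ and $a_j<1$ for $j<m$. Then $\|U_mv-z\|\le\|v-z\|$ for all $v\in H$. Suppose further that*
$$\|v_n-z\|^2-\|U_mv_n-z\|^2\to0,$$
*and that either $a_m<1$ or $U_mv_n\sim v_n$. Then $R_jv_n\sim v_n$ for $j=1,\dots,m$.*

*Proof.* For $v\in H$, put $u_j=U_jv$ and $d_j=\|v-z\|^2-\|u_j-z\|^2$. Applying (2.1) to $w=u_j$ and using $\|R_ju_{j-1}-z\|\le\|u_{j-1}-z\|$, we get
$$d_j\ge(a_j+b_j)d_{j-1}+a_j\|R_ju_{j-1}-u_j\|^2+b_j\|u_{j-1}-u_j\|^2+c_j\|v-u_j\|^2. \tag{2.2}$$
As $d_0=0$, every $d_j$ is nonnegative, which proves the first assertion.

Now take $v=v_n$, suppressing the index $n$. Since $d_m\to0$ and each $a_j>0$, downward induction shows that all four terms on the right of (2.2) tend to $0$, for every $j$. In particular, $R_ju_{j-1}\sim u_j$.

Next, $u_j\sim v$ for all $j$, by upward induction from $u_0=v$. Indeed, if $b_j>0$, then $u_j\sim u_{j-1}\sim v$. If $c_j>0$, then $u_j\sim v$ directly. If $b_j=c_j=0$, then $j=m$ and $u_m\sim v$ is assumed. Therefore
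$$R_jv\sim R_ju_{j-1}\sim u_j\sim v. \qquad ∎$$

## 3 Main result

**Theorem 3.1.** *For $i=1,\dots,N$, let $M_i:H\to2^H$ be maximal monotone, let $B_i:H\to H$ be $\delta_i$-inverse-strongly monotone, and put $G_i=J_{M_i,\eta}(I-\eta B_i)$, where $0<\eta\le2\min_i\delta_i$. Let $S$ be the S-mapping generated by $G_1,\dots,G_N$ and weights $(a_j,b_j,c_j)$, with $a_j\in(0,1)$ for $j<N$ and $a_N\in(0,1]$. Let $K_n$ be the K-mappings generated by nonexpansive mappings $T_1,T_2,\dots:H\to H$ and numbers $\lambda_i\in(0,1)$. Assume that*
$$\mathfrak F=\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{i=1}^NVI(H,B_i,M_i)\ne\emptyset .$$
*Let $A$ be a bounded, self-adjoint, strongly positive linear operator with coefficient $\bar\gamma$, let $f:H\to H$ be a $\theta$-contraction, and let $0<\gamma<\bar\gamma/\theta$. Suppose that $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

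(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$.

*Then, for every $x_1\in H$, the sequence (1.5) converges strongly to the unique $z\in\mathfrak F$ such that*
$$\langle(A-\gamma f)z,z-q\rangle\le0\qquad\text{for all }q\in\mathfrak F. \tag{3.1}$$
*Equivalently, $z=P_{\mathfrak F}(I-A+\gamma f)z$.*

*Proof.* Put $\mu=\bar\gamma-\gamma\theta>0$. By Lemma 2.1, $\mathfrak F$ is the common fixed point set of the nonexpansive mappings $T_i$ and $G_i$, and it is closed and convex. For any $t>0$, the solutions of (3.1) in $\mathfrak F$ are the fixed points of $P_{\mathfrak F}(I-tA+t\gamma f)$. For $t=1/\|A\|$, this mapping has Lipschitz constant at most $1-t\mu<1$, by Lemma 2.1(c). Banach's contraction principle gives the unique solution $z$, and $t=1$ gives the equivalent form.

Set
$$g=\gamma f(z)-Az,\qquad s_n=\|x_n-z\|^2,$$
$$e_n=\gamma_nK_nx_n+(1-\gamma_n)Sx_n,\qquad y_n=\beta_nx_n+(1-\beta_n)e_n.$$
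By Lemma 2.2 and convexity, the points $K_nx_n$, $Sx_n$, $e_n$ and $y_n$ are all within distance $\|x_n-z\|$ of $z$. We consider only indices so large that $\alpha_n\|A\|\le1-\beta_n$ and $\mu\alpha_n\le\frac12$.

**Step 1. The one-step estimate.** By (1.5),
$$x_{n+1}-z-\alpha_ng=\alpha_n\gamma\bigl(f(x_n)-f(z)\bigr)+\beta_n(x_n-z)+\bigl((1-\beta_n)I-\alpha_nA\bigr)(e_n-z).$$
By Lemma 2.1(c), the right side has norm at most $(1-\mu\alpha_n)\|x_n-z\|$. Squaring and dropping the term $\alpha_n^2\|g\|^2$, we obtain
$$s_{n+1}\le(1-\mu\alpha_n)^2s_n+2\alpha_n\langle g,x_{n+1}-z\rangle. \tag{3.2}$$

**Step 2. For each $\varepsilon>0$ and all large $n$,**
$$s_{n+1}\le\max\{\varepsilon,(1-\mu\alpha_n)s_n\}. \tag{3.3}$$

Suppose instead that
$$s_{n+1}>\varepsilon\quad\text{and}\quad s_{n+1}>(1-\mu\alpha_n)s_n \tag{3.4}$$
for all $n$ in an infinite set $\Lambda$. In this step $n\in\Lambda$, and all limits are taken along $\Lambda$.

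Inserting (3.4) into (3.2) gives $\mu\alpha_ns_{n+1}<2\alpha_n\langle g,x_{n+1}-z\rangle$. Hence $\alpha_n>0$ and
$$\mu\varepsilon<\mu\|x_{n+1}-z\|^2<2\langle g,x_{n+1}-z\rangle. \tag{3.5}$$
Thus $\|x_{n+1}-z\|<2\|g\|/\mu$. Since $s_n<2s_{n+1}$, the points $x_n$ are bounded along $\Lambda$ as well, and so
$$x_{n+1}-y_n=\alpha_n\bigl(\gamma f(x_n)-Ae_n\bigr)\to0.$$

The point $y_n$ is the convex combination of $x_n$, $K_nx_n$ and $Sx_n$ with weights $\beta_n$, $(1-\beta_n)\gamma_n$ and $(1-\beta_n)(1-\gamma_n)$. By (ii) and (iii), these weights eventually exceed some $\rho>0$. Then (2.1) and (3.4) give
$$\begin{aligned}
\rho\bigl(\|x_n-y_n\|^2+\|K_nx_n-y_n\|^2+\|Sx_n-y_n\|^2\bigr)&\le s_n-\|y_n-z\|^2\\
&\le\mu\alpha_ns_n+\|x_{n+1}-z\|^2-\|y_n-z\|^2\to0 .
\end{aligned}$$
Therefore
$$x_{n+1}\sim x_n\sim K_nx_n\sim Sx_n .$$

Lemma 2.2, applied to $S$, now gives $G_ix_n\sim x_n$ for $i=1,\dots,N$. Next fix $k$. For $n\ge k$, formula (1.4) shows that $K_n$ is $K_k$ followed by nonexpansive mappings that fix $z$. Hence
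$$0\le s_n-\|K_kx_n-z\|^2\le s_n-\|K_nx_n-z\|^2\to0,$$
and Lemma 2.2, applied to $K_k$, gives $T_kx_n\sim x_n$.

Choose a subsequence of $\Lambda$ along which $x_n\rightharpoonup q$. Along it, $x_{n+1}\rightharpoonup q$ too, and $q\in\mathfrak F$ by Lemma 2.1(a). Passing to the limit in (3.5) and using (3.1), we get
$$0<\mu\varepsilon\le2\langle g,q-z\rangle\le0 .$$
This contradiction proves (3.3).

**Step 3. Conclusion.** If (3.3) holds for all $n\ge m$, then by induction
$$s_{n+1}\le\max\Bigl\{\varepsilon,\ s_m\prod_{k=m}^n(1-\mu\alpha_k)\Bigr\}.$$
The product tends to $0$ by (i), so $\limsup_ns_n\le\varepsilon$. As $\varepsilon>0$ is arbitrary, $x_n\to z$. ∎

**Remark 3.2.** Theorem 3.1 contains [6, Theorem 3.1]. The weights $(a_j,b_j,c_j)$ are written $(\alpha_1^j,\alpha_2^j,\alpha_3^j)$ there, and the set $C$ in that statement is to be read as $H$. The original theorem assumes in addition that $\sum\lambda_i<\infty$, that $\{\gamma_n\}$ converges, that $\bar\gamma<1$ and that $\eta<2\delta_i$ for all $i$.

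Under the present hypotheses, the limit mapping $K$ used in [6] need not exist. For $T_i=-I$ and $\lambda_i=1-2^{-i-1}$, we have $K_nx=(-1)^n\prod_{i=1}^n(1-2^{-i})\,x$, which diverges for every $x\ne0$.

The two corollaries of [6] follow with the same weakened hypotheses. Recall that $T:H\to H$ is a *$\kappa$-strict pseudo-contraction*, where $\kappa\in[0,1)$, when
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-y)-(Tx-Ty)\|^2,\qquad x,y\in H.$$

**Corollary 3.3.** *Theorem 3.1 remains true when each $T_i$ is a $\kappa_i$-strict pseudo-contraction, provided that $K_n$ is generated by the mappings $\kappa_iI+(1-\kappa_i)T_i$.*

*Proof.* We use the observation of Browder and Petryshyn [19]. With $u=x-y$ and $v=T_ix-T_iy$,
$$\|\kappa_iu+(1-\kappa_i)v\|^2=\kappa_i\|u\|^2+(1-\kappa_i)\bigl(\|v\|^2-\kappa_i\|u-v\|^2\bigr)\le\|u\|^2.$$
So $\kappa_iI+(1-\kappa_i)T_i$ is nonexpansive. Its fixed point set is $F(T_i)$, and Theorem 3.1 applies. ∎

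**Corollary 3.4.** *Under the hypotheses of Corollary 3.3 with $N=1$, the conclusion holds for the scheme (1.5) with $S=J_{M_1,\eta}(I-\eta B_1)$.*

*Proof.* Take $(a_1,b_1,c_1)=(1,0,0)$. ∎

## References

1. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
2. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
3. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
5. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296–309 (2009)
6. Kangtunyakarn, A: Iterative algorithms for finding a common solution of system of the set of variational inclusion problems and the set of fixed point problems. Fixed Point Theory Appl. **2011**, 38 (2011)
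7. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251–262 (1973)
8. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227–239 (2005)
9. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
10. Aoyama, K, Kimura, Y: Strong convergence theorems for strongly nonexpansive sequences. Appl. Math. Comput. **217**, 7537–7545 (2011)
11. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
12. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757
13. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
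14. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
15. Barros, P, Behling, R, Guigues, V, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
16. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, 459–470 (1977)
17. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. Preprint, arXiv:2612.42517
18. Browder, FE: Nonlinear operators and nonlinear equations of evolution in Banach spaces. Proc. Sympos. Pure Math. **18**, Part 2 (1976)
19. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
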